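\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ci}{\perp\!\!\!\perp}

\title{The Block ID Algorithm:\\ Proximal Identification with Many Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proxies of unmeasured variables can identify causal effects that the ID algorithm cannot. The proximal ID algorithm gives a sufficient condition for this, but it requires a search over the roles of the proxies and has no converse. We give an algorithm that needs no search and has a converse. It applies to finite-state models with any number of hidden variables, each with two or more proxies, and with arbitrary further confounding among the variables that are not proxies. The proxies may have arbitrary effects, although their causes are restricted. The algorithm runs in polynomial time, and it succeeds if and only if the causal effect is a smooth function of the observed data distribution. It recovers everything the proximal ID algorithm obtains with a proxy on each side of every hidden variable used, although deciding whether such a derivation exists is NP-hard. It also identifies effects for which no proxy is a valid negative control.
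\end{abstract}

\section{Introduction}

Whether an interventional distribution can be computed from observational data is well understood when nothing is assumed about the hidden variables. The observed distribution factorizes over the districts of a mixed graph. The ID algorithm alternates this factorization with marginalization, and it fails only when the target is not identified \citep{tian,sp,hv}.

Less is known when hidden variables have proxies. One line of work solves linear equations for bridge functions \citep{miao,cui}. Another recovers the distribution of the hidden variables by array decompositions, under conditions that distinguish their states \citep{allman,kp,guo2}. \citet{swt} placed bridge functions inside the ID algorithm. Their main theorem states that an effect is identified if each district of the target has an admissible sequence of fixing steps. They left completeness open, and left the choice of proxies at each step to the analyst. \citet{schott} extended the algorithm with treatment bridges and with extended bridges that retain all proxies, and \citet{guo1} treated further front-door graphs. These results are sufficient conditions. We know of no published converse for graphs with several proxied hidden variables.

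In this paper we replace districts by new sets, which we call \emph{blocks}, and replace the product of district kernels by a contraction over proxies. The resulting \emph{block ID algorithm} has the same form as the ID algorithm and never uses up a proxy. Our main result, Theorem~\ref{thm:main}, shows that it is sound, and that when it fails no smooth identifying functional exists. The hidden variables may be confounders or mediators. They may share children, cause one another, and be confounded themselves.

The result has three limits: state spaces are finite, the causes of the proxies are restricted, and the converse concerns smooth functionals. We discuss them in \S\ref{sec:scope}.

Several ingredients are borrowed. The outer loop is that of \citet{tian}. The matrix identity \eqref{eq:inv} underlies the discrete formula of \citet{miao}, and its repeated use along a chain is familiar from spectral learning \citep{hsu}. Keeping the natural value of a fixed variable is the idea of \citet{swig}. The converse uses the hedges and parity constructions of \citet{sp}, and perturbs a model of independence in the manner of \citet{evans}. The blocks, their factorization, and the higher-order cancellation that proves the converse are, to our knowledge, new.

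We set up the model and give an example in \S\ref{sec:notation}, and review the earlier algorithms in \S\ref{sec:id}. The new algorithm and the main result are in \S\ref{sec:new}, and \S\ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{Notation and an Illustration}\label{sec:notation}

Let $\G$ be an acyclic directed mixed graph on $\vec N=\vec V\cup\vec U$, where $\vec V$ is observed and $\vec U$ is hidden. A \emph{model} is a structural causal model with independent errors, on a directed acyclic graph whose latent projection onto $\vec N$ is $\G$. The variables in $\vec N$ have finite state spaces, and those of $\vec U$ need not be known. The hidden variables behind the bidirected edges are unrestricted. The target is $p(\vec Y(\vec a))$, for disjoint $\vec A,\vec Y\subseteq\vec V$.

Each $U\in\vec U$ has a set $\pr(U)$ of at least two observed children, its \emph{proxies}. These sets are disjoint, and their union is $\vec P$. Proxies may belong to $\vec A$ or $\vec Y$. The \emph{components} of $\G$ are the vertex sets connected by bidirected edges and by directed edges out of $\vec U$.

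\begin{assumption}[causes of proxies]\label{a:graph}
A proxy of $U$ has no bidirected edges, and $U$ is its only parent within its component.
\end{assumption}

We assume this throughout. A proxy may have any children, and any parents in other components, such as baseline covariates or the mediator of the proximal front-door graph of \citet{swt}. Observed variables that violate the assumption may stay in the graph, but are not counted as proxies. Hidden variables with fewer than two proxies are projected out.

We write $J^+$ for the Moore--Penrose inverse of a matrix $J$. If $K$ and $K'$ have full column rank and $H$ is invertible, then $(KHK'^\top)^+=(K'^\top)^+H^{-1}K^+$, so
\begin{equation}\label{eq:inv}
K'^\top\,(KHK'^\top)^+\,K=H^{-1}.
\end{equation}

\subsection{An Example Without A Valid Control Proxy}\label{sec:example}

Let $U$ be a parent of $Z,W,A,Y_1,Y_2$, with $\pr(U)=\{Z,W\}$, and let the other edges be
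\[
Z\to Y_1\leftarrow A\to Y_2\leftarrow W .
\]
Each proxy directly affects an outcome, so neither is a negative control for $(Y_1,Y_2)$. Let $J,J_a,J_{a,y_1},J_{a,y_2}$ be the matrices with $(z,w)$ entries $p(z,w)$, $p(z,w,a)$, $p(z,w,a,y_1)$ and $p(z,w,a,y_2)$.

\begin{proposition}\label{prop:example}
If $p(u,a)>0$ for all $u$, and $K_Z=(p(z\mid u))$ and $K_W=(p(w\mid u))$ have full column rank, then
\[
p(Y_1(a)=y_1,Y_2(a)=y_2)=\mathbf 1^\top J_{a,y_1}\,J_a^+\,J\,J_a^+\,J_{a,y_2}\mathbf 1 .
\]
\end{proposition}

\begin{proof}
Put $H=\diag p(u)$, $H_a=\diag p(u,a)$, $L_{zu}=p(z\mid u)p(y_1\mid a,z,u)$ and $R_{wu}=p(w\mid u)p(y_2\mid a,w,u)$. Then
\[
J=K_ZHK_W^\top,\quad J_a=K_ZH_aK_W^\top,\quad J_{a,y_1}=LH_aK_W^\top,\quad J_{a,y_2}=K_ZH_aR^\top .
\]
Two uses of \eqref{eq:inv} reduce the product of the five matrices to $LHR^\top$. The sum of its entries is the g-formula for the target.
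\end{proof}

Here each proxy stays attached to the outcome it affects. The sets $\{Z,Y_1\}$ and $\{W,Y_2\}$ are separated from $A$ and then rejoined. They are examples of blocks.

\section{The ID Algorithm and Its Proximal Extension}\label{sec:id}

For $S\subseteq\vec N$, let $q_S=p(S\mid\mathrm{do}(\vec N\setminus S))$, and call $\sco(S)=S\cup\pa(S)$ the \emph{scope} of $S$. Let $\an_S(D)$ be the set of ancestors of $D$, including $D$, in the subgraph induced by $S$. Let $\vec Y^*=\an_{\vec N\setminus\vec A}(\vec Y)$. We use the following facts \citep{tian,nested}.
\begin{itemize}
\item[(F1)] The kernel $q_S$ depends only on the variables in $\sco(S)$. If a vertex $i\in S$ has no child in $S$, summing $q_S$ over its values gives $q_{S\setminus\{i\}}$.
\item[(F2)] If $S$ is split into parts with no bidirected edges between them, $q_S$ is the product of their kernels.
\item[(F3)] The target is $\sum_{\vec Y^*\setminus\vec Y}q_{\vec Y^*}$, evaluated at $\vec A=\vec a$.
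\item[(F4)] If $p(\vec V)>0$ and $S$ is a union of districts of the latent projection onto $\vec V$, then $p(S\mid\mathrm{do}(\vec V\setminus S))=\prod_{i\in S}p(v_i\mid v_1,\dots,v_{i-1})$ in a topological order.
\end{itemize}

The proximal ID algorithm first projects out $\vec U$ and a set of observed variables outside $\vec A\cup\vec Y$, from which it draws its outcome-inducing proxies. For each district of the target, it then fixes the remaining variables outside that district one at a time. A variable $A$ that cannot be fixed in the ordinary way needs a \emph{proximal step}. This step chooses hidden variables $\vec U^*$, control proxies $\vec Z$ and outcome-inducing proxies $\vec M^*$ such that, in the current kernel,
\begin{equation}\label{eq:old}
\vec R(a)\ci A\mid\vec U^*,\vec C,\qquad
\vec R(a)\ci\vec Z(a)\mid A,\vec U^*,\vec C,\qquad
\vec M^*\ci A,\vec Z(a)\mid\vec U^*,\vec C .
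\end{equation}
Here $\vec R$ consists of the other descendants of $A$, and $\vec C$ of the remaining observed variables. The step also requires that $\vec Z$ be complete for $\vec U^*$, and that the bridge equation
\[
p(\vec r\mid a,\vec z,\vec c)=\sum_{\vec m^*}b(\vec r,\vec m^*,a,\vec c)\,p(\vec m^*\mid a,\vec z,\vec c)
\]
have a solution. Its output omits $\vec M^*$ and any descendants of $A$ in $\vec Z$.

\section{The Block ID Algorithm}\label{sec:new}

Given $S\subseteq\vec N$, start from the partition of $S$ into singletons. Merge two classes $B,B'$ whenever one of the following holds.
\begin{itemize}
\item[(R1)] A bidirected edge joins $B$ and $B'$.
\item[(R2)] Some hidden $U\in\sco(B)\cap\sco(B')$ has all its proxies in $S\cap\sco(B)$.
\item[(R3)] Some hidden $U\in\sco(B)\cap\sco(B')$ has exactly two proxies, and one of them is in $S\cap\sco(B)\cap\sco(B')$.
\end{itemize}
The classes left when no rule applies are the \emph{blocks} of $S$. Each lies within a component. Rule (R1) alone would give the districts. The other two rules describe when the proxies of $U$ cannot separate $B$ from $B'$.

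We call $S$ \emph{connected} if it has a single block. A proxy is \emph{free} for a block $B$ of $S$ if it is not in $S\cap\sco(B)$.

\begin{lemma}[blocks]\label{lem:blocks}
The blocks do not depend on the order of the merges. Every block is connected. If $S\subseteq S'$, every block of $S$ lies in a block of $S'$. Relative to $S$, each $U\in\vec U$ is of one of two kinds.
\begin{itemize}
\item \emph{Enclosed}: one block contains $\pr(U)$, and no other block has $U$ in its scope.
\item \emph{Shared}: no block contains two proxies of $U$, and every block $B$ with $U\in\sco(B)$ has a free proxy of $U$. If $|\pr(U)|=2$, every proxy of $U$ outside such a $B$ is free for it.
\end{itemize}
\end{lemma}

The \emph{block ID algorithm} does the following for each block $D$ of $\vec Y^*$.
\begin{enumerate}
\item Let $F$ be the component containing $D$.
\item Replace $F$ by the block of $\an_F(D)$ that contains $D$. Repeat until $F$ no longer changes.
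\item If $F\neq D$, fail.
\end{enumerate}
It succeeds if no block fails. A \emph{proximal hedge} is a pair $D\subsetneq F$, where $D$ is a block of $\vec Y^*$, $F$ is connected, and $\an_F(D)=F$.

\subsection{The General Case}

We now describe the operations on distributions that accompany these steps. Fix a component $\Delta$, and set the observed variables outside it to arbitrary values by intervention. We call the resulting model on $\Delta$ a \emph{local model}. Since $\Delta\cap\vec V$ is a union of districts of the projection onto $\vec V$, the observed distribution of a local model is given by (F4). Until \S\ref{sec:main} we work in a local model and restrict all vertex sets to $\Delta$.

Let $\mu_U$ be the marginal distribution of $U$. By Assumption~\ref{a:graph}, each $W\in\pr(U)$ has a mechanism $\kappa_W(w\mid u)$, with matrix $K_W$. Write $\langle h\rangle$ for the average of $h$ over all of $\vec U$ under the product measure $\prod_U\mu_U$. Define
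\[
f_S=\frac{q_S}{\prod_{U\in S\cap\vec U}\mu_U},\qquad
r_S=\Big\langle f_S\prod_{W\in\vec P\setminus S}\kappa_W(\tilde w\mid u)\Big\rangle ,
\]
where each $\kappa_W$ is evaluated at the hidden parent of $W$.

The kernel $r_S$ describes an experiment. Observed variables outside $S$ are set by intervention, and hidden variables outside $S$ are redrawn from their marginals. For each proxy outside $S$ we also record a \emph{spare reading} $\tilde w$, which affects nothing. The \emph{reading} of $W$ in $r_S$ is $w$ if $W\in S$, and $\tilde w$ otherwise. Two of these kernels are known at the outset: $r_\Delta$ is the observed distribution of the local model, and $r_\emptyset$ is the product of its margins on the sets $\pr(U)$.

\subsubsection{The Block ID Algorithm: The Marginalization Step}

\begin{lemma}[marginalization]\label{lem:marg}
If $i\in S$ has no child in $S$, then $r_{S\setminus\{i\}}$ is a polynomial function of $r_S$ and $r_\emptyset$.
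\end{lemma}

\begin{proof}
If $i$ is observed and is not a proxy, sum over it and use (F1). If $i$ is a proxy $W$, then $q_S=q_{S\setminus\{W\}}\kappa_W$ and the first factor does not involve $w$, so rename $w$ as $\tilde w$. If $i$ is a hidden variable $U$, none of its proxies is in $S$. Sum over their spare readings, after which $U$ sums out by (F1). Then multiply by the margin of $r_\emptyset$ on $\pr(U)$.
\end{proof}

\subsubsection{The Block ID Algorithm: The Factorization Step}

The \emph{pieces} of $S$ are its blocks $B$, with factors $f_B$, and the singletons $\{W\}$ for $W\in\vec P\setminus S$, with factors $\kappa_W(\tilde w\mid u)$. By (F2), $r_S$ is the average of the product of the factors of its pieces.

Let $B$ be a block of $S$. A set of \emph{ports} $\Omega$ for $B$ is formed by taking, for each shared $U\in\sco(B)$, one free proxy if $|\pr(U)|\ge3$, and all of $\pr(U)\setminus B$ if $|\pr(U)|=2$. By Lemma~\ref{lem:blocks}, ports exist and are free.

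We define a matrix $\Gamma_{S,B,\Omega}$. Its rows are indexed by the readings of the ports in $r_S$. Its columns are indexed by tuples $(t_W)_{W\in\Omega}$, where $t_W$ is a value of the hidden parent of $W$. An entry is the product of the factors of all pieces other than $B$, with the hidden variables treated as follows.
\begin{itemize}
\item A variable $U\notin\sco(B)$ is averaged under $\mu_U$.
\item A variable with one port $W$ is set to $t_W$.
\item A variable with two ports $Z,W$ is set to $t_W$ in the piece containing $W$, and to $t_Z$ in the others.
\end{itemize}
Enclosed variables in $\sco(B)$ do not occur in these factors.

\begin{assumption}[positivity and completeness]\label{a:rank}
All kernels $q_S$ are positive. In every local model, each $K_W$ has full column rank, and so does each $\Gamma_{S,B,\Omega}$, at every value of its remaining arguments.
\end{assumption}

Suppose no hidden variable has two ports. Up to a positive scaling of its columns, $\Gamma_{S,B,\Omega}$ is then the joint probability of the ports, their hidden parents and the other recorded variables. The assumption is the usual one in this case: the ports are complete for their parents, given the other recorded variables. With two ports, completeness is required for two copies of the parent, one for each port.

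Call a model \emph{null} if each proxy depends only on its hidden parent, through a positive matrix of full column rank, and every other variable ignores its causes and has a positive distribution. In a null model, $\Gamma_{S,B,\Omega}$ is $\bigotimes_{W\in\Omega}K_W$ times a positive diagonal matrix. Hence Assumption~\ref{a:rank} holds in a neighborhood of every null model. Here two models with the same state spaces on $\vec N$ are close if all their kernels $q_S$ are close.

The assumption is also generic. Fix an underlying graph with finite state spaces, in which each proxy has at least as many states as its hidden parent. The rank conditions say that finitely many polynomials in the conditional probability tables do not vanish. They hold at a null model, so they hold for almost all tables.

\begin{theorem}[block factorization]\label{thm:factor}
Under Assumption~\ref{a:rank}, for every $S\subseteq\Delta$:
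\begin{itemize}
\item[(i)] $r_S$ can be computed from $r_\emptyset$ and the kernels $r_B$ of the blocks of $S$;
\item[(ii)] each of these kernels $r_B$ can be computed from $r_\emptyset$ and $r_S$.
\end{itemize}
Both computations use only sums, products, and Moore--Penrose inverses of matrices whose ranks are determined by the state spaces of $\vec U$.
\end{theorem}

\subsection{Soundness And Completeness}\label{sec:main}

The target is \emph{smoothly identified} in a class of models if two conditions hold. First, it is a function of $p(\vec V)$ on the class. Second, for fixed state spaces on $\vec N$, this function is locally the restriction of a $C^\infty$ function of the table $p(\vec V)$. The functionals of the ID algorithm are smooth in this sense under positivity. So is the proximal g-formula when both proxies have full rank.

\begin{theorem}[block ID algorithm]\label{thm:main}
Let $\G$ and its proxies satisfy Assumption~\ref{a:graph}, and let $\vec A,\vec Y\subseteq\vec V$ be disjoint. The following are equivalent.
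\begin{itemize}
\item[(a)] The block ID algorithm succeeds.
\item[(b)] There is no proximal hedge.
\item[(c)] $p(\vec Y(\vec a))$ is smoothly identified in the class of all models satisfying Assumption~\ref{a:rank}.
\item[(d)] $p(\vec Y(\vec a))$ is smoothly identified in some class that contains a neighborhood of every null model.
\end{itemize}
The algorithm runs in time polynomial in $|\vec N|$. When it succeeds,
\begin{equation}\label{eq:final}
p(\vec Y(\vec a))=\sum_{(\vec Y^*\cap\vec V)\setminus\vec Y}\ \prod_\Delta\ \sum_{\tilde w}r_{\vec Y^*\cap\Delta}\,\Big|_{\vec A=\vec a},
\end{equation}
where each kernel is computed in its local model by Lemma~\ref{lem:marg} and Theorem~\ref{thm:factor}.
\end{theorem}

By (d), the converse does not depend on our choice of rank conditions. Adding any open conditions that hold at the null models makes no further target smoothly identified.

\subsection{A Note On The Proximal ID Algorithm}

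Call a proximal step \emph{graphical} if the graph implies \eqref{eq:old}. Call it \emph{two-sided} if, in addition, each of $\vec Z$ and $\vec M^*$ contains a proxy of every member of $\vec U^*$. This is the usual double negative control design.

\begin{proposition}\label{prop:compare}
\leavevmode
\begin{itemize}
\item[(i)] If the proximal ID algorithm has a derivation whose proximal steps are all two-sided, the block ID algorithm succeeds.
\item[(ii)] In the example of \S\ref{sec:example}, the block ID algorithm succeeds, while the proximal ID algorithm has no derivation by graphical steps when $U$ is not constant.
\item[(iii)] Deciding whether a derivation as in (i) exists is NP-hard, even on a family of inputs on which the block ID algorithm always succeeds.
\end{itemize}
\end{proposition}

Thus the proximal ID algorithm is incomplete. The condition that fails in (ii) is the exclusion restriction on the control proxy, which is also part of the basic setup of \citet[Assumption A.3]{schott}. An array decomposition of $p(Z,W,A)$ could be used in this example if $p(A\mid u)$ distinguished all states of $U$. Theorem~\ref{thm:main} needs no such condition.

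\subsection{A Note On The Scope Of The Characterization}\label{sec:scope}

The word ``smoothly'' cannot be removed from (d). Consider the graph with edges
\[
A\leftarrow U_1\to C\leftarrow U_2\to Y,\qquad C\to A\to Y,
\]
in which all proxies of $U_1$ are parents of $A$ and all proxies of $U_2$ are parents of $Y$. The sets $D=\{U_2,Y\}\cup\pr(U_2)$ and $F=\vec N$ form a proximal hedge. Yet the proximal g-formula applies near every null model, with $\vec U^*=\{U_1\}$, $\vec Z=\pr(U_1)$, $\vec M^*=\pr(U_2)$ and covariate $C$. Indeed, \eqref{eq:old} holds, $\vec Z$ is complete for $U_1$, and a bridge exists because $p(y\mid\mathrm{do}(a),u_2)$ is a linear combination of the functions $p(\vec m^*\mid u_2)$. The matrix of this bridge equation drops to rank one at the null models.

So steps that are not two-sided can succeed where the block ID algorithm fails. Theorem~\ref{thm:main} says that the resulting functional is then singular, however it is written. We do not characterize identification by singular functionals.

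The converse is also a statement about all finite state spaces at once. Its proof chooses the state spaces, and particular cardinalities may allow more to be identified. Finally, the theorem of \citet{swt} covers continuous variables, and proxies with observed causes in their own component, as in their sequential examples. Ours does not.

\section{Conclusions}\label{sec:end}

Blocks play the role for proxies that districts play for the ID algorithm. They give a factorization, a polynomial-time algorithm, and a hedge that certifies failure. For finite-state models satisfying Assumption~\ref{a:graph}, this determines which effects are smoothly identified, for any number of hidden variables. Continuous hidden variables, unrestricted causes of proxies, and singular functionals remain to be treated.

\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:blocks}}

Each rule remains applicable when $S$ and the two classes are enlarged. Take any final partition of a set $S'\supseteq S$. By induction on the merges, every class formed from $S$ lies in one of its classes. This proves monotonicity and, with $S'=S$, independence of the order.

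Suppose a merge inside the block $B$ applies (R2) or (R3) to $U$, and let $W\in S$ be a proxy named in the rule. The block containing $W$ has both $U$ and $W$ in its scope. If it were not $B$, the same rule would merge it with $B$. So $W\in B$. The merges that form $B$ are therefore valid with $B$ in place of $S$, and $B$ is connected.

Fix $U$. Suppose some block $B$ has $U\in\sco(B)$ and $\pr(U)\subseteq S\cap\sco(B)$. By (R2), it is the only block with $U$ in its scope. It then contains $\pr(U)$, and $U$ is enclosed.

Otherwise, every block with $U$ in its scope has a free proxy of $U$, and (R2) is never applied to $U$. If $|\pr(U)|\ge3$, Assumption~\ref{a:graph} leaves no rule that can merge a proxy of $U$ with anything. If $|\pr(U)|=2$, no block contains both proxies. Moreover, if $U\in\sco(B)$, a proxy of $U$ in $S\cap\sco(B)$ belongs to $B$ by (R3). \qed

\subsection*{Proof of Theorem~\ref{thm:factor}}

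For distinct $W,W'\in\pr(U)$, let $\Lambda_{WW'}$ be the Moore--Penrose inverse of their joint probability matrix $K_{W'}\diag(\mu_U)K_W^\top$. This matrix is a margin of $r_\emptyset$, and its rank is the number of states of $U$. By \eqref{eq:inv},
\begin{equation}\label{eq:splice}
\sum_{\omega,\omega'}\kappa_W(\omega\mid u)\,\Lambda_{WW'}(\omega,\omega')\,\kappa_{W'}(\omega'\mid u')=\frac{1\{u=u'\}}{\mu_U(u)} .
\end{equation}

\emph{Part (i).} For a piece $C=\{W\}$ outside $S$, the kernel $r_C$ is $r_\emptyset$, with the reading of $W$ named $\tilde w$ as in $r_S$. So we have a kernel $r_C$ for every piece $C$. It contains a spare reading of each proxy outside $C$, and we give these readings new names in each kernel.

For each shared $U$, list the pieces with $U$ in their scope as $C_1,\dots,C_m$. For $j<m$, choose proxies $W_j\notin C_j$ and $W'_j\notin C_{j+1}$ of $U$ such that $W_j\ne W'_j$ and $W_j\neq W'_{j-1}$. This is possible by Lemma~\ref{lem:blocks}:
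\begin{itemize}
\item If $\pr(U)=\{Z,W\}$, put the piece containing $Z$ first and the piece containing $W$ last, and take $W_j=W$ and $W'_j=Z$.
\item If $|\pr(U)|\ge3$, each piece omits at least two proxies of $U$. Any order and any $W_1\notin C_1$ can be completed one choice at a time.
\end{itemize}

Multiply the kernels $r_C$. For each $U$ and $j$, contract the spare reading of $W_j$ in $r_{C_j}$ with that of $W'_j$ in $r_{C_{j+1}}$, using $\Lambda_{W_jW'_j}$. Sum out the newly named readings that were not used.

Each $r_C$ averages over its own copy of $U$. The copies in pieces without $U$ in their scope sum to one. For an enclosed $U$, a single copy remains. For a shared $U$, \eqref{eq:splice} forces the $m$ remaining copies to agree, with total weight $\mu_U^m/\mu_U^{m-1}=\mu_U$. The result is the average of the product of the factors of all pieces, which is $r_S$.

\emph{Part (ii).} We use induction on $|S|$. Choose $i\in S$ with no child in $S$, and let $B$ be its block. Every other block of $S$ is a connected subset of $S\setminus\{i\}$, and so is a block of $S\setminus\{i\}$ by monotonicity. Its kernel is therefore available, by Lemma~\ref{lem:marg} and the induction hypothesis. It remains to find $r_B$.

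Choose ports $\Omega$ for $B$, and arrange the lists in part (i) as follows. If $U$ has at least three proxies and one of them is a port, put $B$ first and let $W_1$ be that port. If $U$ has two ports, put $B$ next to last. The contraction then uses exactly the spare readings of $\Omega$ in $r_B$. Thus it depends on $r_B$ only through the margin
\[
\xi(\omega)=\Big\langle f_B\prod_{W\in\Omega}\kappa_W(\omega_W\mid u)\Big\rangle .
\]
Fix all arguments of $r_S$ except the readings of the ports. The vector $\xi$ does not depend on those readings, because the ports are free. So part (i) takes the form
\[
r_S=M\xi ,
\]
where the matrix $M$ is computed from the kernels of the other pieces.

The vector $\xi$ lies in the column space of $K=\bigotimes_{W\in\Omega}K_W$. The orthogonal projection $\Pi$ onto this space is known. It is the tensor product of the matrices $J_WJ_W^+$, where $J_W$ is the joint probability matrix of $W$ and another proxy of the same variable.

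By \eqref{eq:splice}, replacing $\xi$ by the column $(t_W)$ of $K$ sets the hidden variable to $t_W$ in all pieces on the far side of the port $W$, with weight one. Hence $MK=\Gamma_{S,B,\Omega}$. By Assumption~\ref{a:rank}, $M$ is injective on the range of $\Pi$. Therefore $M\Pi$ has the same rank as $K$, and
\[
\xi=(M\Pi)^+r_S .
\]

Finally, apply part (i) to the connected set $B$, placing $B$ in each list as above. This contraction again uses only $\xi$ and $r_\emptyset$, and it returns all of $r_B$. \qed

\subsection*{A Cancellation Lemma}

The converse needs one construction for each merge. Let $e$ be a merge of classes $B$ and $B'$. We attach coordinates with values in $\{-1,1\}$ to some variables.
\begin{itemize}
\item For (R1), one coordinate is attached to the hidden cause behind the bidirected edge.
\item For (R2) and (R3), a coordinate $u$ is attached to $U$, and one coordinate to each of its proxies. The latter are generated independently given $u$, through positive invertible matrices.
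\end{itemize}
Let $O$ be the vector of proxy coordinates, which is empty for (R1).

A \emph{variant} consists of a positive distribution of this form and real functions $g_i$ indexed by the vertices. Each $g_i$ uses only coordinates attached to $i$ or to its direct causes, and $g_i=1$ for $i\notin B\cup B'$. Put
\[
\theta_S(o)=\E\Big[1\{O=o\}\prod_{i\in S}g_i\Big].
\]

\begin{lemma}\label{lem:cancel}
For every merge there are finitely many variants $k$, all with the same distribution $\pi$ of $O$, and real weights $\lambda_k$, such that
\begin{equation}\label{eq:cancel}
\sum_k\lambda_k\,\theta^k_B\otimes\theta^k_{B'}=0,\qquad
\sum_k\lambda_k\,\theta^k_{B\cup B'}=\pi .
\end{equation}
\end{lemma}

\begin{proof}
Write $g_B=\prod_{i\in B}g_i$. Any product of functions of single coordinates attached to $\sco(B)$ can be realized as $g_B$, by giving each function to a vertex of $B$ that may use it. The same holds for $B'$.

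\emph{Rule (R1).} Let the coordinate $\ell$ be uniform, and let $g_i=\ell$ at the two ends of the edge. Then $\theta_B=0$ and $\theta_{B\cup B'}=1$. One variant with weight one suffices.

\emph{Rule (R2).} Let $u$ be uniform, and let each proxy coordinate equal $u$ with probability $3/4$. Take one variant for each pair $(u_0,o_0)$, with
\[
g_B=1\{u=u_0,\,O=o_0\},\qquad g_{B'}=u,\qquad
\lambda=\frac{u_0\,\pi(o_0)}{p(o_0\mid u_0)} .
\]
The function $\theta_{B'}$ is the same in all variants, and $\sum\lambda\theta_B(o)=\frac12\sum_uu\,\pi(o)=0$. Also $\sum\lambda\theta_{B\cup B'}(o)=\frac12\sum_uu^2\pi(o)=\pi(o)$.

\emph{Rule (R3).} Let $\pr(U)=\{Z,W\}$, with $Z$ in both scopes. We use the three pairs
\[
(\alpha_+,\alpha_-)=\big(\tfrac12,-\tfrac12\big),\quad\big(\tfrac13,-\tfrac13\big),\quad\big(\tfrac12,-\tfrac13\big).
\]
Let $z$ be uniform, and put $t=z/4$. Given $z$, let $u=\pm1$ with probabilities
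\[
m_+(z)=\frac{t-\alpha_-}{\alpha_+-\alpha_-},\qquad m_-(z)=\frac{\alpha_+-t}{\alpha_+-\alpha_-}.
\]
Let $p(w\mid u,z)=(1+\alpha_uw)/2$. This distribution is positive and has $z\ci w\mid u$. For every pair, $\pi(z,w)=(1+zw/4)/4$. Since $\pi$ has rank two, both proxy matrices are invertible.

For each pair and each $z_0=\pm1$, take the variant with
\[
g_B=g_{B'}=\frac{1\{z=z_0\}\,u}{(\alpha_+-\alpha_-)\,m_u(z_0)} .
\]
Summing over $u$ gives
\[
\theta_B=\theta_{B'}=1\{z=z_0\}\,\frac w4,\qquad
\theta_{B\cup B'}=1\{z=z_0\}\,\frac{1+(\alpha_++\alpha_--t)\,w}{4\,(t-\alpha_-)(\alpha_+-t)} .
\]
Fix $z_0$. The first two pairs give distinct multiples of $1-tw$ for $\theta_{B\cup B'}(z_0,\cdot)$, and the third gives a function that is not such a multiple. These three points are affinely independent in the plane of functions of $w$. So there are three weights with sum zero that combine them into $\pi(z_0,\cdot)$. The same weights annihilate $\theta_B\otimes\theta_{B'}$, which does not depend on the pair. Using both values of $z_0$ gives \eqref{eq:cancel}.
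\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Computing blocks takes fewer than $|\vec N|$ merges, each found in polynomial time. There are at most $|\vec N|$ blocks $D$, and at most $|\vec N|$ iterations for each. This proves the claim about running time.

\emph{(a)$\Leftrightarrow$(b).} By Lemma~\ref{lem:blocks}, $D$ lies in a single block of any set containing it, so the algorithm is well defined. If it stops at $F\ne D$, then $(D,F)$ is a proximal hedge. Conversely, let $(D,F')$ be a proximal hedge. Being connected, $F'$ lies in the component of $D$. Whenever $F'\subseteq F$, we have $F'\subseteq\an_F(D)$, and by monotonicity $F'$ lies in the next value of $F$. So the algorithm fails.

\emph{(a)$\Rightarrow$(c).} In each local model we start from $r_\Delta$. The set $\an_F(D)$ is obtained from $F$ by repeatedly deleting a vertex without children. So Lemma~\ref{lem:marg} and Theorem~\ref{thm:factor}(ii) carry $r_F$ through each iteration, and we obtain $r_D$ for every block $D$ of $\vec Y^*\cap\Delta$. Theorem~\ref{thm:factor}(i) then gives $r_{\vec Y^*\cap\Delta}$.

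Every hidden parent of $\vec Y^*\cap\Delta$ lies in $\vec Y^*\cap\Delta$. Hence $\sum_{\tilde w}r_{\vec Y^*\cap\Delta}$ is $q_{\vec Y^*\cap\Delta}$ with its hidden variables summed out. Now \eqref{eq:final} follows from (F2) and (F3).

The formula does not refer to the state spaces of $\vec U$, so it identifies the target across the whole class. For fixed state spaces, every matrix that is inverted has a constant rank $k$. Near a matrix of rank $k$, inverting the $k$ largest singular values is a smooth extension of the Moore--Penrose inverse. Thus the functional is smooth.

\emph{(c)$\Rightarrow$(d).} Assumption~\ref{a:rank} holds near every null model.

\emph{(d)$\Rightarrow$(b).} Suppose that (d) holds and $(D,F)$ is a proximal hedge. We evaluate one directional derivative of the identifying functional in two ways, and obtain different answers.

\medskip\noindent\emph{Step 1: graphical choices.}
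The set $F$ is connected and strictly contains a block of $\vec Y^*$, so $F\not\subseteq\vec Y^*$. Follow a directed path in $F$ from a vertex outside $\vec Y^*$ to $D$. Its last vertex outside $\vec Y^*$ has a child in $\vec Y^*$, and must therefore be in $\vec A$. Thus $F$ meets $\vec A$, while $D$ does not.

For each $j\in F\setminus D$, choose a child $c(j)\in F$. For each $j\in\vec Y^*\setminus\vec Y$, choose a child $d(j)\in\vec Y^*$. For $T\in\{D,F\}$, fix a sequence $\mathcal E_T$ of merges showing that $T$ is connected.

\medskip\noindent\emph{Step 2: the models.}
We use one independent hidden cause for each bidirected edge. Every variable is a vector of signs, with the following coordinates.
\begin{itemize}
\item It has the coordinates of Lemma~\ref{lem:cancel}, generated independently for each merge in the disjoint union of $\mathcal E_D$ and $\mathcal E_F$.
\item Each vertex $i\in\vec N$ has a \emph{tag} $x_i$ and a \emph{relay} $s_i$.
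\item Each proxy has noisy copies of the tag and relay of its hidden parent, independently correct with probability $3/4$.
\end{itemize}

Fix $T\in\{D,F\}$, and choose a variant for each $e\in\mathcal E_T$. Call this choice $k$, and let $\lambda_k$ be the product of the weights. For the merges of the other sequence, fix any variant and replace its functions by $1$. Put
\[
\chi_i=x_i\quad\text{if }T=D,\qquad\qquad
\chi_i=x_i\prod_{j:\,c(j)=i}x_j\quad\text{if }T=F .
\]
When $T=F$, each tag of $F\setminus D$ occurs twice among the $\chi_i$. So in both cases
\begin{equation}\label{eq:parity}
\prod_{i\in T}\chi_i=\prod_{i\in D}x_i .
\end{equation}

The tags outside $T$ and the relays outside $\vec Y^*$ are uniform. The tag of $i\in T$ and the relay of $i\in\vec Y^*$ have, respectively, the conditional probabilities
\[
\frac12\Big(1+\eta_i\,\chi_i\prod_{e\in\mathcal E_T}g^e_i\Big),\qquad\qquad
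\frac12\Big(1+\varepsilon\,s_i\,x_i^{1\{i\in D\}}\prod_{j:\,d(j)=i}s_j\Big).
\]
For small $\varepsilon$ and $\eta=(\eta_i)_{i\in T}$, this is a model for $\G$.

At $\eta=0$ and $\varepsilon=0$ the model is null. Indeed, the matrix of each proxy is then a tensor product of positive invertible matrices, one for each coordinate of its parent, and of uniform distributions. These finitely many null models, one for each $(T,k)$, have the same state spaces and the same observed distribution.

The joint distribution of all tags and all the vectors $O_e$ is
\begin{equation}\label{eq:rho}
\rho^{T,k}_\eta(x,o)=2^{-|\vec N|}\sum_{S\subseteq T}\ \prod_{i\in S}\eta_i\chi_i\ \prod_e\theta^e_S(o_e).
\end{equation}
At $\eta=0$ it equals $\rho_0=2^{-|\vec N|}\prod_e\pi_e$, for every $(T,k)$. The observed distribution is obtained from \eqref{eq:rho} by generating the relays and noisy copies and then summing out the hidden coordinates. This linear map depends only on $\varepsilon$.

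Let $\Psi^{T,k}(\eta)$ be the mean of $\prod_{i\in\vec Y}s_i$ under $\mathrm{do}(\vec a)$. Fix a sufficiently small $\varepsilon\neq0$. By (d), there is a single smooth function $\Phi$, defined near $\rho_0$, such that for all $(T,k)$ and all small $\eta$,
\[
\Psi^{T,k}(\eta)=\Phi\big(\rho^{T,k}_\eta\big).
\]

\noindent\emph{Step 3: cancellation.}
Let $\partial_S$ differentiate once in each $\eta_i$ with $i\in S$, and then set $\eta=0$. The chain rule for mixed derivatives \citep{hardy} gives
\begin{equation}\label{eq:chain}
\partial_T\Psi^{T,k}=\sum_{\mathcal Q}\Phi^{(|\mathcal Q|)}(\rho_0)\Big[\bigotimes_{S\in\mathcal Q}\partial_S\rho^{T,k}\Big],
\end{equation}
where $\mathcal Q$ ranges over the partitions of $T$. Multiply by $\lambda_k$ and sum over $k$. The derivatives of $\Phi$ are linear functionals that do not depend on $k$. By \eqref{eq:rho}, the weighted sum of the tensors in brackets is a product of a function of the tags and one factor for each merge. The factor for $e\in\mathcal E_T$ is the weighted sum of $\bigotimes_{S\in\mathcal Q}\theta^e_S$ over the variants of $e$.

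Suppose $\mathcal Q$ has at least two parts. Let $e$ be the first merge in $\mathcal E_T$ whose result $B\cup B'$ is not inside one part. Then $B$ and $B'$ lie inside two different parts. On these parts $\theta^e_S$ equals $\theta^e_B$ and $\theta^e_{B'}$, and on every other part it equals $\pi_e$. By the first identity in \eqref{eq:cancel}, the factor for $e$ vanishes.

Only $\mathcal Q=\{T\}$ remains in \eqref{eq:chain}. By \eqref{eq:parity} and the second identity in \eqref{eq:cancel},
\begin{equation}\label{eq:same}
\sum_k\lambda_k\,\partial_T\Psi^{T,k}=\Phi'(\rho_0)\Big[\rho_0\prod_{i\in D}x_i\Big].
\end{equation}
The right side is the same for $T=D$ and $T=F$.

\medskip\noindent\emph{Step 4: the contradiction.}
Let $T=F$. The intervention replaces the mechanism of some $i\in F\cap\vec A$, so $\Psi^{F,k}$ does not depend on $\eta_i$. The left side of \eqref{eq:same} is zero.

Let $T=D$. Averaging over the relays along the forest given by $d$ shows that $\Psi^{D,k}$ is $\varepsilon^{|\vec Y^*|}$ times the interventional mean of $\prod_{i\in D}x_i$. The functions $g_i^e$ for $e\in\mathcal E_D$ use only coordinates of Lemma~\ref{lem:cancel} that are attached to hidden variables or to proxies in $D$. The intervention affects none of these. So the mean can be read from \eqref{eq:rho}:
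\[
\Psi^{D,k}(\eta)=\varepsilon^{|\vec Y^*|}\prod_{i\in D}\eta_i\prod_{e\in\mathcal E_D}\sum_o\theta^e_D(o).
\]
By \eqref{eq:cancel}, the left side of \eqref{eq:same} is now $\varepsilon^{|\vec Y^*|}\neq0$. This is a contradiction. \qed

\subsection*{Proof of Proposition~\ref{prop:compare}}

\emph{Part (i).} Consider a two-sided step at a null model. Both $p(\vec m^*\mid\vec u^*,\vec c)$ and $p(\vec u^*\mid a,\vec z,\vec c)$, viewed as matrices for fixed $a$ and $\vec c$, have rank equal to the number of states of $\vec U^*$. The class of positive models in which this holds at every step therefore contains a neighborhood of every null model.

On this class, completeness holds and the bridge equation is solvable. By \eqref{eq:old}, its matrix is the product of the two matrices above, so it has constant rank. Solving each equation by the Moore--Penrose inverse gives a smooth functional. This functional equals the target by the theorem of \citet{swt}. Thus (d) holds, and so does (a).

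\emph{Part (ii).} The blocks of $\vec Y^*$ are $\{U\}$, $\{Z,Y_1\}$ and $\{W,Y_2\}$. They are also blocks of $\vec N$, so there is no proximal hedge.

In the proximal ID algorithm, whichever of $Z,W$ are projected out, the remaining observed variables other than $A$ form the only district of the target. So the derivation consists of fixing $A$, which needs a proximal step. Both outcomes must be in $\vec R$. The first condition in \eqref{eq:old} forces $\vec U^*=\{U\}$, and the second excludes $Z$ and $W$ from $\vec Z$. Hence $\vec Z$ is empty, and is not complete for $U$.

\emph{Part (iii).} We reduce from three-coloring. For each vertex $j$ of a given undirected graph, create a hidden variable $U_j$ with six proxies $Z_{jc},W_{jc}$, for $c=1,2,3$. Add the edges
\[
A\to Y,\qquad A\leftarrow U_j\to Y,\qquad Z_{jc}\to A,\qquad W_{jc}\to Y .
\]
Call $(Z_{jc},W_{kd})$ a \emph{conflict} if $j=k$ and $c\ne d$, or if $j,k$ are adjacent and $c=d$. For each conflict, add an observed variable with parents $U_j,Z_{jc},W_{kd}$. The treatment is $A$, and the outcomes are $Y$ and these added variables. No merge rule applies, so all blocks are singletons and the block ID algorithm succeeds.

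As in (ii), a derivation by the proximal ID algorithm is a single proximal step that fixes $A$, now with $\vec R=\{Y\}$. By \eqref{eq:old}, $\vec U^*$ contains every $U_j$, the set $\vec Z$ contains no $W_{jc}$, and $\vec M^*$ contains no $Z_{jc}$. If the step is two-sided, then for each $j$ some $Z_{jc_j}$ is in $\vec Z$ and some $W_{jd_j}$ is in $\vec M^*$. No two of these form a conflict, since their common child would lie in $\vec Z\cup\vec C$ and violate the third condition in \eqref{eq:old}. So $c_j=d_j$, and $j\mapsto c_j$ is a proper coloring.

Conversely, given a proper coloring, take $\vec U^*=\vec U$, $\vec Z=\{Z_{jc_j}\}_j$ and $\vec M^*=\{W_{jc_j}\}_j$. Every conflict has a member in $\vec C$, which blocks the path through its added variable. All paths through hidden variables are blocked as well. Thus the three conditions in \eqref{eq:old} hold by d-separation. \qed

\end{document}
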